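# Decentralized Non-convex Stochastic Optimization with Unknown Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of a network have different gradient noise levels, the optimal sample complexity of non-convex optimization is governed by the arithmetic mean of the local standard deviations. The method known to attain it, D-NSS, must be given all of these levels, although they cannot be estimated under a variance bound alone. We propose D-ANS, which attains the arithmetic-mean complexity without knowing them. The guarantee also covers infinite variance, with unknown tails that may differ across nodes. Adaptation costs one lower-order additive term and no logarithmic factor in the sample count, and we prove that this term is necessary. Under mean-squared smoothness, a variance-reduced version lowers the leading dependence from the arithmetic mean to the $2/3$-power mean, again without knowing the noise levels.

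## 1 Introduction

Learning from data spread over a network calls for methods in which each node talks only to its neighbors. The standard model is

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),$$

where $m\ge2$, each $f_i$ may be non-convex, and node $i$ can draw unbiased estimates $g_i(x;\xi)$ of $\nabla f_i(x)$. The goal is an $\epsilon$-stationary point, that is, a random point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$. We write $\Delta$ for a bound on the initial optimality gap and $L$ for the smoothness constant. Asymptotic bounds are stated for $\epsilon^2\le\Delta L$.

The noise $\zeta_i(x;\xi):=g_i(x;\xi)-\nabla f_i(x)$ usually differs across nodes. Suppose that

$$\mathbb E\|\zeta_i(x;\xi)\|^p\le\sigma_i^p\quad\text{for all }x,\qquad p\in(1,2],\quad q:=\frac p{p-1}.\tag{1}$$

Let $\bar\sigma_r=(\frac1m\sum_i\sigma_i^r)^{1/r}$, $\bar\sigma_{\rm AM}=\bar\sigma_1$ and $\bar\sigma_{\rm QM}=\bar\sigma_2$. For $p=2$, Chen, Wei and Luo [1, Theorem 2.6] prove that their method D-NSS has sample complexity

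$$O\left(\frac{\Delta L\bar\sigma_{\rm AM}^2}{\epsilon^4}+\frac{m\Delta L}{\epsilon^2}\right).\tag{2}$$

This can be $m$ times smaller than the bound for equal batch sizes, which involves $\bar\sigma_{\rm QM}$.

The gain comes from batch sizes proportional to the $\sigma_i$, so all $m$ levels are inputs. The experiments in [1] estimate them from a pilot batch. Condition (1) gives no guarantee for such estimates, because the noise may vanish at the initial point or be carried by events too rare to appear in the pilot. This leaves two questions:

(i) *Can the arithmetic-mean complexity be reached when neither the scale nor the tails of any node's noise are known?*

(ii) *How many additional samples does this lack of knowledge cost?*

We answer both with D-ANS (Decentralized optimization with Adaptive Node Sampling). It receives a sample budget, which it never exceeds, and no description of the noise. Under the assumptions of [1], it succeeds once the budget is of order

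$$\frac{\Delta L\bar\sigma_{\rm AM}^2}{\epsilon^4}+\frac{m\Delta L}{\epsilon^2}+\frac{m\bar\sigma_{\rm AM}^2}{\epsilon^2}.\tag{3}$$

This has the same order as (2) whenever $\epsilon^2\le\Delta L/m$. We show that (3) is optimal for zero-respecting methods that know only $\bar\sigma_{\rm AM}$.

The same algorithm needs no finite variance. Under (1) it attains the optimal complexity

$$O\left(\Big(\frac{\Delta L}{\epsilon^2}+m\Big)\Big(\frac{\bar\sigma_{\rm AM}}{\epsilon}\Big)^q+\frac{m\Delta L}{\epsilon^2}\right)\tag{4}$$

without knowing $p$. Both bounds are cases of one theorem, whose only noise condition is that batch averages converge in mean, uniformly in $x$.

Under mean-squared smoothness with constant $\bar L$ and $p=2$, the variant D-ANS-VR has sample complexity

$$O\left(\frac{\Delta\bar L\bar\sigma_{2/3}}{\epsilon^3}+\frac{m\bar\sigma_{\rm AM}^2}{\epsilon^2}+\frac{\sqrt m\Delta\bar L}{\epsilon^2}+m\right).\tag{5}$$

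Its leading term meets the lower bound of [1]. Whether that bound is attainable was left open there, even for known $\sigma_i$.

### 1.1 Related Work

For bounded variance, Lu and De Sa [2] and Yuan et al. [3] obtain near-optimal bounds in terms of $\sigma_{\max}=\max_i\sigma_i$. Xin et al. [4] obtain $\bar\sigma_{\rm QM}$. The closest work is [1], whose network and smoothness assumptions we keep, together with the accelerated gossip of Ye et al. [5].

For heavy tails, normalized gradient methods are optimal on one machine [6, 7], and Fradin et al. [8] treat variance reduction. Over networks, Armacki et al. [10] analyze clipping. Wang, Liu and Luo [9] obtain the optimal sample complexity when all nodes share the same $\sigma$ and $p$. Our outer loop is the normalized gradient tracking scheme analyzed in [9]. What is new here is the allocation of samples and its analysis.

Sampling in proportion to standard deviations goes back to Neyman [11]. Finite-sample guarantees for learning this allocation typically require light tails [12]. Adaptive sampling has also been combined with gradient tracking [14]. Our use of accumulated observed losses, mixed with a uniform allocation, is inspired by the online importance sampling of Borsos, Krause and Levy [13], whose analysis assumes bounded losses.

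We also use three classical tools: Klass's comparison between the mean size of a sum and truncated moments [15], the validation phase of Ghadimi and Lan [16], and the zero-chain constructions of [17, 18].

## 2 D-ANS Algorithm

This section describes the allocation rule and states its guarantees.

### 2.1 Algorithm Design

Instead of estimating its variance, each node computes an observable score that bounds its contribution to the gradient error. Fix a tolerance $\delta>0$. The routine $\mathrm{Probe}_i(x,b)$ draws $2b$ fresh samples $\xi_1,\xi_1',\dots,\xi_b,\xi_b'$ and returns

$$y=\frac1b\sum_{j=1}^b g_i(x;\xi_j),\qquad \ell=\frac1b\sum_{j=1}^b\frac{z_j^2}{z_j+mb\delta},\qquad\text{where } z_j=\|g_i(x;\xi_j)-g_i(x;\xi_j')\|.$$

The expected error of the network-averaged gradient is at most $\delta$ plus the average expected score $\ell$ (Lemma B.2).

Each node receives an equal share of the samples, plus a share proportional to its accumulated score. An undersampled node can therefore do only limited damage before its share grows. The main difficulty is that a single score can be very large before the allocation reacts. Lemma B.4 controls this overshoot without higher moments.

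Capital letters stack local variables as rows, and bars denote averages over nodes. We write $\mathrm{Mix}(\cdot,\rho)$ for accelerated gossip, run until disagreement contracts by the factor $\rho$ (Lemma B.1). We use the convention $0/0=0$.

**Algorithm 1: one run of D-ANS**

*Input:* $x^0,\delta,\eta,T,\rho,\rho_0$ and a per-iteration budget $n$.

*Initialize:* $x_i^0=x^0$, $H_i^0=\delta$ and $s_i^{-1}=y_i^{-1}=0$.

For $t=0,\dots,T-1$, at all nodes in parallel:

1. Set $\hat H^t=\mathrm{Mix}(H^t,\rho)$ and $b_i^t=\big\lceil\frac nm\big(1+H_i^t/\hat H_i^t\big)\big\rceil$.
2. Set $(y_i^t,\ell_i^t)=\mathrm{Probe}_i(x_i^t,b_i^t)$ and $H_i^{t+1}=H_i^t+\ell_i^t$.
3. Set $S^t=\mathrm{Mix}(S^{t-1}+Y^t-Y^{t-1},\rho)$, using $\rho_0$ instead of $\rho$ when $t=0$.
4. Set $X^{t+1}=\mathrm{Mix}(\{x_i^t-\eta s_i^t/\|s_i^t\|\}_{i=1}^m,\rho)$.

*Return* $X^{\hat t}$, where $\hat t$ is uniform on $\{0,\dots,T-1\}$ and drawn from a shared seed.

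One run controls the first moment of the gradient norm. Choosing between two runs controls its second moment, even when the noise has none.

**Algorithm 2: D-ANS**

1. Perform two independent runs, obtaining $\tilde X^{(1)}$ and $\tilde X^{(2)}$.
2. For $k=1,2$, repeat the following three times. Node $i$ averages $V=\lceil nT/m\rceil$ fresh stochastic gradients at $\tilde x_i^{(k)}$. The network applies $\mathrm{Mix}(\cdot,\rho_0)$ to these averages, and each node records the norm of its result.
3. Let $M_{i,k}$ be the median of node $i$'s three records for run $k$. Node $i$ outputs $x_{i,\rm out}=\tilde x_i^{(k)}$ for a $k$ minimizing $M_{i,k}$.

### 2.2 Complexity Analysis of D-ANS

We describe the noise at node $i$ by its *error curve*

$$\phi_i(B):=\sup_x\ \mathbb E\Big\|\frac1B\sum_{j=1}^B\zeta_i(x;\xi_j)\Big\|,\qquad B=1,2,\dots$$

**Assumption 2.1.** $f(x^0)-\inf f\le\Delta$, where $\Delta>0$.

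**Assumption 2.2.** Samples are independent, $\mathbb E\zeta_i(x;\xi)=0$, and $\phi_i(B)\to0$ as $B\to\infty$.

**Assumption 2.3.** The gradient of $f$ is $L$-Lipschitz, and that of each $f_i$ is $mL$-Lipschitz.

**Assumption 2.4.** The gossip matrix $W$ is symmetric, nonnegative, and supported on the edges and the diagonal. It satisfies $W\mathbf 1=\mathbf 1$, $0\preceq W\preceq I$ and $\chi:=1-\lambda_2(W)>0$.

Only Assumption 2.2 differs from [1], and it is weaker (Appendix A). The complexity is expressed through

$$B_\star(u):=\min\Big\{B\ge1:\ \frac1m\sum_{i=1}^m\phi_i(B)\le u\Big\}.$$

Let $G$ be an upper bound on $(\sum_i\|\nabla f_i(x^0)\|^2)^{1/2}$. As with the initial gradient norms in [1], it affects only a logarithm in the number of rounds. We set

$$\delta=\frac\epsilon{50},\quad\eta=\frac\delta L,\quad T=\Big\lceil\frac{\Delta L}{\delta^2}\Big\rceil,\quad\rho=\frac1{100m^2},\quad\rho_0=\frac{\rho}{T+G/\delta}.\tag{6}$$

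None of these parameters depends on the noise.

**Theorem 2.5.** *Under Assumptions 2.1–2.4, run D-ANS with (6) and any $n\ge m$.*

*(a) It always uses at most $28nT$ samples and $O\big(\chi^{-1/2}(T\log m+\log(1+G/\epsilon))\big)$ communication rounds.*

*(b) Let $B=B_\star(\epsilon/200)$. If $n\ge\max\{3,m/T\}B$, then $\mathbb E\|\nabla f(x_{i,\rm out})\|^2\le\epsilon^2$ for every $i$. The smallest such $n$ gives the sample complexity*

$$O\left(\Big(\frac{\Delta L}{\epsilon^2}+m\Big)B_\star(\epsilon/200)+\frac{m\Delta L}{\epsilon^2}\right).\tag{7}$$

*Under (1) with $p=2$, the same accuracy also holds whenever $n\ge2\bar\sigma_{\rm QM}^2/\delta^2$.*

*(c) Suppose that an integer $B\ge1$ and numbers $a_i\ge4\phi_i(B)$ with $\frac1m\sum_ia_i\le\delta$ are known. Replace $b_i^t$ and $V$ at node $i$ by $1+\lfloor Ba_i/(m\delta)\rfloor$. Then the same accuracy is reached with $O(T(B+m))$ samples.*

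By Lemma A.1, bound (7) implies (3) and (4). The last statement of (b) shows that D-ANS also retains the quadratic-mean bound of [4]. Part (c) recovers (2) in every regime and extends it to all noise satisfying Assumption 2.2.

The nodes may also have different tails. If node $i$ satisfies (1) with its own exponent $p_i$, then $B_\star(u)$ is at most the least $B$ with $\frac2m\sum_i\sigma_iB^{1/p_i-1}\le u$.

**Remark 2.6.** The budget need not be chosen in advance. Execute D-ANS with $n=m,2m,4m,\dots$. By (a), the first execution satisfying (b) ends within a total sample count of order (7), after $O(\log(2+B))$ executions. Its output and every later output are $\epsilon$-stationary. Without a bound on the noise, no method can decide when to stop; see Theorem 3.2(b).

**Table 1.** Sample complexity under (1), with $T\asymp\Delta L/\epsilon^2$. The common term $mT$ is omitted.

| Algorithm | Noise | Needs each $\sigma_i$ | Samples |
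|---|---|---|---|
| DeTAG [2], MG-DSGD [3] | $p=2$ | no | $O(T\sigma_{\max}^2/\epsilon^2)$ |
| GT-SA [4] | $p=2$ | no | $O(T\bar\sigma_{\rm QM}^2/\epsilon^2)$ |
| D-NSS [1] | $p=2$ | yes | $O(T\bar\sigma_{\rm AM}^2/\epsilon^2)$ |
| DNSGD [9] | $1<p\le2$ | no | $O(T(\sigma_{\max}/\epsilon)^q)$ |
| **D-ANS** (Theorem 2.5) | $1<p\le2$ | no | $O((T+m)(\bar\sigma_{\rm AM}/\epsilon)^q)$ |
| Lower bound (Theorem 3.2) | $1<p\le2$ | only $\bar\sigma_{\rm AM}$ known | $\Omega((T+m)(\bar\sigma_{\rm AM}/\epsilon)^q)$ |

## 3 Lower Bounds Under Unknown Heterogeneous Noise

We now show that each term of (7) is needed, even with free communication.

**Definition 3.1.** A *first-order algorithm* starts at $x^0=0$ and makes a sequence of calls. Each call selects a node $i$ and a point $x$, using private randomness and all earlier answers, and receives $g_i(x;\xi)$ for a fresh $\xi$. The algorithm is *zero-respecting* if its queries and output are supported on coordinates that were nonzero in some earlier answer.

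The zero-respecting class contains D-ANS and the linear-span class of [1]. Call a nonnegative sequence $\psi$ *admissible* if $\psi(B)$ is non-increasing and $\sqrt B\,\psi(B)$ is non-decreasing. The sequence $\sigma B^{1/p-1}$ is admissible for every $p\in(1,2]$.

**Theorem 3.2.** *Let $\psi_1,\dots,\psi_m$ be admissible, with average $\bar\psi$. Let $B\ge1$ be an integer with $\bar\psi(B)\ge92\epsilon$, and suppose that $D:=\lfloor\Delta L/(7296\epsilon^2)\rfloor\ge1$. Consider instances satisfying Assumptions 2.1–2.3.*

*(a) A zero-respecting algorithm that finds an $\epsilon$-stationary point whenever $\phi_i\le\psi_i$ for all $i$ makes at least $D\max\{B,m\}/2$ calls in expectation on some such instance. The bound $Dm/2$ needs no condition on $\bar\psi$.*

*(b) A first-order algorithm that finds an $\epsilon$-stationary point whenever $\frac1m\sum_i\phi_i\le\bar\psi$ makes at least $mB/2$ calls in expectation on some noiseless instance.*

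*Both parts also hold for moment classes. In (a), take $\psi_i(k)=\sigma_ik^{1/p_i-1}$ and the class $\mathbb E\|\zeta_i\|^{p_i}\le\sigma_i^{p_i}$. In (b), take $\bar\psi(k)=\sigma k^{1/p-1}$ and the class of instances satisfying (1) with $\bar\sigma_{\rm AM}\le\sigma$.*

The class in (b) contains the class in (a). A zero-respecting method that knows only $\bar\psi$ therefore needs $\Omega((D+m)B+mD)$ samples. This matches (7) up to a constant rescaling of $\epsilon$. In particular, (3) is optimal up to universal constants, and (4) is optimal up to constants depending only on $p$.

For $p=2$, part (a) is the bound of [1, Theorem 3.2]. To handle general error curves, we give the nodes scaled copies of one chain, so that every node reveals the next coordinate with the same probability. Part (b) hides the signal at one unknown node.

## 4 D-ANS-VR Algorithm

Under mean-squared smoothness, the method D-NSS-VR of [1] has leading term $\Delta\bar L\bar\sigma_{\rm AM}/\epsilon^3$. The lower bound in [1] has $\bar\sigma_{2/3}$ instead, which can be $\sqrt m$ times smaller. We reach the smaller quantity without knowing the $\sigma_i$.

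### 4.1 Algorithm Design

We use the recursive estimator of SARAH and SPIDER [19, 20], but each node runs its own sequence of epochs. Its accumulated score determines both the size and the frequency of its large batches.

**Algorithm 3: D-ANS-VR**

Use Algorithm 2, replacing steps 1–2 of each run as follows. Node $i$ starts with $H_i=0$ and opens an epoch at $t=0$.

1. At the first iteration $t$ of an epoch, set
$$\omega=1+\frac{H_i}{T\delta},\qquad\tau=\min\{\lceil n\omega\rceil,T\},\qquad b=\Big\lceil\frac{n\omega\tau}m\Big\rceil.$$
Compute $(y_i^t,\ell)=\mathrm{Probe}_i(x_i^t,b)$ and add $\tau\ell$ to $H_i$.
2. At each of the next $\tau-1$ iterations, draw $P\sim\mathrm{Poisson}(\tau/m)$ and $P$ fresh samples, and set
$$y_i^t=y_i^{t-1}+\frac m\tau\sum_{j=1}^P\big(g_i(x_i^t;\xi_j)-g_i(x_i^{t-1};\xi_j)\big).$$

A new epoch then begins. The last epoch is cut off when the run ends.

### 4.2 Complexity Analysis of D-ANS-VR

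**Assumption 4.1.** For all $x,y$, $\ \frac1m\sum_i\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le\bar L^2\|x-y\|^2$.

The relevant batch size is now an average over nodes:

$$A_\star(u):=\min\Big\{\frac1m\sum_iB_i:\ B_i\in\{1,2,\dots\},\ \frac1m\sum_i\phi_i(B_i)\le u\Big\}\le B_\star(u).$$

**Theorem 4.2.** *Under Assumptions 2.1, 2.2, 2.4 and 4.1, run D-ANS-VR with (6) for $L=\bar L$. Let $A=A_\star(\epsilon/200)$ and $B=B_\star(\epsilon/200)$. If*

$$n\ge\max\{\sqrt m,\ \sqrt A,\ mB/T\},$$

*then $\mathbb E\|\nabla f(x_{i,\rm out})\|^2\le\epsilon^2$ for every $i$. The expected number of stochastic gradient evaluations is at most $356nT$, and the communication bound of Theorem 2.5(a) holds. The smallest such $n$ gives the sample complexity*

$$O\left(\frac{\Delta\bar L}{\epsilon^2}\big(\sqrt A+\sqrt m\big)+mB\right).$$

Under (1), Lemma A.1 gives $\sqrt A=O(1+(\bar\sigma_r/\epsilon)^{q/2})$ with $r=p/(2p-1)$. For $p=2$ this is (5). The communication bound also drops the term $\bar\sigma_{\rm AM}/(\sqrt\chi\,\epsilon)$ of D-NSS-VR.

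### 4.3 Lower Bounds with Mean-Squared Smoothness

For $p=2$ and sufficiently small $\epsilon$, [1, Theorem 4.3] states that linear-span methods need

$$\Omega\left(\frac{\Delta\bar L\bar\sigma_{2/3}}{\epsilon^3}+\frac{\bar\sigma_{\rm AM}^2}{\epsilon^2}+\frac{\sqrt m\Delta\bar L}{\epsilon^2}+m\right)$$

samples under Assumption 4.1. Bound (5) differs from this only by the factor $m$ in the second term.

That factor cannot be removed when the individual levels are unknown. The instances behind Theorem 3.2(b) satisfy Assumption 4.1 with $\bar L=L$, and its proof allows a sample to be evaluated at several points.

## 5 Conclusion

The arithmetic-mean sample complexity requires neither known noise levels nor finite variances. Under bounded variance, the worst-case price of not knowing the levels is the additive term $\Theta(m\bar\sigma_{\rm AM}^2/\epsilon^2)$. With variance reduction, the same scores yield the $2/3$-power mean in the leading term.

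Two questions remain. Our lower bound on the additive term is a worst case over noise profiles with a given mean, so its exact size for each profile is open when $\Delta L/\epsilon^2<m$. We also do not prove that the leading term of Theorem 4.2 is optimal for $p<2$.

## Appendix A. Discussion on the Noise Assumptions

**Lemma A.1.** *Each $\phi_i$ is non-increasing. Under (1), $\phi_i(B)\le2\sigma_iB^{-1/q}$, and with $r=q/(q+1)=p/(2p-1)$,*

$$B_\star(u)\le1+(2\bar\sigma_{\rm AM}/u)^q,\qquad A_\star(u)\le1+(2\bar\sigma_r/u)^q.$$

*Proof.* A mean of $B+1$ vectors is the average of its leave-one-out means, which gives monotonicity.

Write $\zeta_{ij}=\zeta_i(x;\xi_j)$. Symmetrization, the comparison of the $\ell_2$ and $\ell_p$ norms, and Jensen's inequality give

$$\mathbb E\Big\|\sum_{j\le B}\zeta_{ij}\Big\|\le2\,\mathbb E\Big(\sum_j\|\zeta_{ij}\|^2\Big)^{1/2}\le2\Big(\sum_j\mathbb E\|\zeta_{ij}\|^p\Big)^{1/p}\le2\sigma_iB^{1/p}.$$

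The bounds on $\phi_i$ and $B_\star$ follow.

For $A_\star$, take $B_i=1+\lfloor(2/u)^q\sigma_i^r\bar\sigma_r^{\,q-r}\rfloor$. Since $1-r/q=r$, we have $\phi_i(B_i)\le u(\sigma_i/\bar\sigma_r)^r$, whose average is at most $u$. The average of the $B_i$ is at most $1+(2\bar\sigma_r/u)^q$. ∎

Assumption 2.2 is strictly weaker than (1). By the $L^1$ law of large numbers, it holds for every centered integrable noise whose law does not depend on $x$.

Error curves can also be much sharper than variances. Noise equal to $\pm\sigma/\sqrt\theta$ with total probability $\theta$, and to zero otherwise, has variance $\sigma^2$ but $\phi(1)=\sigma\sqrt\theta$.

## Appendix B. Some Basic Results

Matrix norms are Frobenius norms, and $\Pi=I-\frac1m\mathbf 1\mathbf 1^\top$. The *error* of $\mathrm{Probe}_i(x,b)$ is $e=y-\nabla f_i(x)$. A quantity attached to a probe is *predictable* if it is determined before that probe's samples are drawn.

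**Lemma B.1** ([5, Proposition 1]). *Under Assumption 2.4, $R$ rounds of accelerated gossip (FastMix) preserve the row average of $Z$ and multiply $\|\Pi Z\|$ by at most $\sqrt{14}\,(1-(1-1/\sqrt2)\sqrt\chi)^R$.*

Thus $\mathrm{Mix}(\cdot,\rho)$ takes $O(\chi^{-1/2}\log(1/\rho))$ rounds. The next three lemmas concern the scores.

**Lemma B.2 (scores bound errors).** *Consider a bounded number of successive probes, some of which are marked. Suppose that their nodes, points, batch sizes and marks are predictable. Then*

$$\mathbb E\Big\|\frac1m\sum_{\rm marked}e\Big\|\le\delta+\frac1m\,\mathbb E\sum_{\rm marked}\ell.$$

*Proof.* The function $\Psi(v)=\sqrt{\delta^2+\|v\|^2}$ is convex. Let $\zeta,\zeta'$ be independent copies of a centered random vector, and put $w=\zeta-\zeta'$. For fixed $v$,

$$\mathbb E\Psi(v+\zeta)\le\mathbb E\frac{\Psi(v+w)+\Psi(v-w)}2\le\mathbb E\sqrt{\Psi(v)^2+\|w\|^2}\le\Psi(v)+\mathbb E\frac{\|w\|^2}{\|w\|+\delta}.$$

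The first step uses Jensen's inequality and the symmetry of $w$. The second uses concavity of the square root and the parallelogram law. The third uses $\sqrt{\alpha^2+\beta^2}-\alpha\le\beta^2/(\alpha+\beta)$ and $\Psi(v)\ge\delta$.

Apply this successively to the $b$ vectors $\zeta_i(x;\xi_j)/(mb)$ of one probe. The result is

$$\mathbb E\Psi(v+e/m)\le\Psi(v)+\mathbb E\ell/m.$$

Now apply this bound conditionally to each marked probe in turn. The claim follows from $\Psi(0)=\delta$ and $\|v\|\le\Psi(v)$. ∎

The following is a Hilbert-space form of one direction of Klass's comparison [15].

**Lemma B.3 (error curves bound scores).** *Let $a\ge4\phi_i(B)$. For fixed $x$, let $z=\|g_i(x;\xi)-g_i(x;\xi')\|$. Then*

$$\mathbb E\frac{z^2}{z+Ba}\le a.\tag{8}$$

*Consequently, the score of $\mathrm{Probe}_i(x,b)$ satisfies*

$$\mathbb E\ell\le a\max\Big\{1,\frac{Ba}{mb\delta}\Big\}.\tag{9}$$

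*Proof.* Let $w_1,\dots,w_B$ be independent copies of $g_i(x;\xi)-g_i(x;\xi')$. Put $z_j=\|w_j\|$ and $Q=(\sum_jz_j^2)^{1/2}$.

Let $\varsigma_j$ be independent random signs. Given the $w_j$, the variable $\|\sum_j\varsigma_jw_j\|$ has second moment $Q^2$ and fourth moment at most $3Q^4$. By Hölder's inequality its mean is at least $Q/\sqrt3$. Since the $w_j$ are symmetric,

$$\mathbb EQ\le\sqrt3\,\mathbb E\Big\|\sum_jw_j\Big\|\le2\sqrt3\,B\phi_i(B)\le Ba.$$

If $a=0$, then $z=0$ almost surely and both claims are trivial. Otherwise, let $Q_j$ be $Q$ with the $j$th term removed. Then $Q\le z_j+Q_j$, the variable $Q_j$ is independent of $z_j$, and $\mathbb EQ_j\le Ba$. Jensen's inequality in $Q_j$ gives

$$Ba\ge\mathbb EQ=\sum_j\mathbb E\frac{z_j^2}Q\ge\sum_j\mathbb E\frac{z_j^2}{z_j+Q_j}\ge B\,\mathbb E\frac{z^2}{z+Ba}.$$

This is (8). Inequality (9) follows from $(z+Ba)/(z+mb\delta)\le\max\{1,Ba/(mb\delta)\}$. ∎

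**Lemma B.4 (largest score).** *Let $4\phi_i(B)\le a\le m\delta$. Suppose that node $i$ makes a bounded number of probes with predictable points, batch sizes $b_k$ and weights $\tau_k$, where*

$$0\le\tau_k\le T,\qquad\sum_k\tau_k\le2T,\qquad B\tau_k\le Tb_k.$$

*Then their scores satisfy $\mathbb E\max_k\tau_k\ell_k\le7Ta$.*

*Proof.* By (8),

$$\mathbb E[z\mathbf 1_{z>Ba}]\le2a,\qquad\mathbb E[z^2\mathbf 1_{z\le Ba}]\le2Ba^2.$$

Write $\ell_k=\ell_k'+\ell_k''$, where $\ell_k'$ collects the summands with $z_j>Ba$. Let $\mathbb E_k$ and $\mathrm{Var}_k$ condition on the history before probe $k$. Note that $z_j^2/(z_j+mb_k\delta)\le z_j$.

First, $\mathbb E_k\ell_k'\le2a$, so $\mathbb E\sum_k\tau_k\ell_k'\le4Ta$.

Second, (9) and $a\le m\delta$ give $\tau_k\mathbb E_k\ell_k''\le a\max\{\tau_k,B\tau_k/b_k\}\le Ta$.

Third, $\mathrm{Var}_k(\ell_k'')\le2Ba^2/b_k$. Hence

$$\mathbb E\max_k\tau_k|\ell_k''-\mathbb E_k\ell_k''|\le\Big(\mathbb E\sum_k\frac{2Ba^2\tau_k^2}{b_k}\Big)^{1/2}\le\Big(2Ta^2\,\mathbb E\sum_k\tau_k\Big)^{1/2}\le2Ta.$$

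Adding the three contributions proves the claim. ∎

The last lemma reduces both upper bounds to estimates of gradient errors.

**Lemma B.5 (outer loop).** *Suppose that Assumptions 2.1–2.4 hold and the parameters are given by (6). Run steps 3–4 of Algorithm 1 with arbitrary estimators $y_i^t$, and put $e_i^t=y_i^t-\nabla f_i(x_i^t)$. Then, on every sample path,*

$$\|\Pi X^t\|\le\frac{\eta}{50m^{3/2}},\qquad\|\bar x^{t+1}-\bar x^t\|\le\eta,\qquad\|x_i^{t+1}-x_i^t\|\le2\eta.\tag{10}$$

*Moreover, every output of Algorithm 2 is $\epsilon$-stationary if the following conditions hold.*

- *(E) In each run, $\sum_t\mathbb E\|\bar e^t\|\le19T\delta$ and $\sum_{t,i}\mathbb E\|e_i^t\|\le19m^2T\delta$.*
- *(V) At any fixed local points, the errors $e_i$ of the validation batches satisfy $\mathbb E\|\bar e\|\le2\delta$.*

*Proof.* **Consensus.** Lemma B.1 gives $\|\Pi X^{t+1}\|\le\rho(\|\Pi X^t\|+\sqrt m\,\eta)$. By induction, $\|\Pi X^t\|\le2\rho\sqrt m\,\eta$, and (10) follows. Local smoothness then yields

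$$\Big\|\frac1m\sum_i\nabla f_i(x_i^t)-\nabla f(\bar x^t)\Big\|\le L\sqrt m\,\|\Pi X^t\|\le\frac\delta{50}.\tag{11}$$

**Tracking.** Gossip preserves averages, so $\bar s^t=\bar y^t$. Put $E_t=\sum_i\|e_i^t\|$. By (10), the matrix of exact local gradients changes by at most $2m^{3/2}\delta$ per iteration. Thus $\|\Pi S^0\|\le\rho_0(G+E_0)\le\rho(\delta+E_0)$, and for $t\ge1$,

$$\|\Pi S^t\|\le\rho\big(\|\Pi S^{t-1}\|+E_t+E_{t-1}+2m^{3/2}\delta\big).$$

Summing and using (E), we obtain

$$(1-\rho)\sum_t\mathbb E\|\Pi S^t\|\le\rho(38m^2+2m^{3/2})T\delta\le0.4\,T\delta.$$

In particular, $\sum_t\mathbb E\|\Pi S^t\|\le T\delta$.

**Descent.** For all vectors $v,s$ we have $\langle v,s/\|s\|\rangle\ge\|v\|-2\|s-v\|$. By (11),

$$\|s_i^t-\nabla f(\bar x^t)\|\le\|\Pi S^t\|+\|\bar e^t\|+\delta/50.$$

Smoothness of $f$ therefore gives

$$f(\bar x^{t+1})\le f(\bar x^t)-\eta\|\nabla f(\bar x^t)\|+2\eta\Big(\|\Pi S^t\|+\|\bar e^t\|+\frac\delta{50}\Big)+\frac{\eta\delta}2.$$

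Summing over $t$ yields

$$\frac1T\sum_t\mathbb E\|\nabla f(\bar x^t)\|\le\frac\Delta{\eta T}+2\Big(1+19+\frac1{50}\Big)\delta+\frac\delta2\le42\delta.$$

Let $\Gamma_k$ be the norm of $\nabla f$ at the row average of $\tilde X^{(k)}$. The runs are independent, so

$$\mathbb E\min\{\Gamma_1,\Gamma_2\}^2\le\mathbb E\Gamma_1\,\mathbb E\Gamma_2\le(42\delta)^2.$$

**Selection.** Condition on both runs, and let $Y$ be one matrix of validation averages. Its errors $e_i$ are independent and centered. Jensen's inequality and (V) therefore give $\mathbb E\|e_i\|\le m\mathbb E\|\bar e\|\le2m\delta$. Hence

$$\rho_0\mathbb E\|Y\|\le\rho_0\big(G+2m^{3/2}T\delta+2m^2\delta\big)\le\delta/20.$$

Together with (V) and (11), this shows that each recorded norm differs from $\Gamma_k$ by at most $2.1\delta$ in expectation.

Let $\alpha_1,\alpha_2,\alpha_3$ be these three absolute errors at node $i$. They are conditionally independent, and at least two of them are no smaller than $|M_{i,k}-\Gamma_k|$. Therefore

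$$\mathbb E(M_{i,k}-\Gamma_k)^2\le\mathbb E(\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3)\le3(2.1\delta)^2\le(3.7\delta)^2.$$

The selection rule and (10) imply

$$\|\nabla f(x_{i,\rm out})\|\le\min\{\Gamma_1,\Gamma_2\}+|M_{i,1}-\Gamma_1|+|M_{i,2}-\Gamma_2|+\delta/50.$$

By Minkowski's inequality, the right side has $L^2$ norm at most $(42+7.4+0.02)\delta<\epsilon$. ∎

## Appendix C. The Proof of Theorem 2.5

**Part (a).** The $H_i^t$ are positive, so

$$|\hat H_i^t-\bar H^t|\le\rho\|H^t\|\le\rho m\bar H^t\le\bar H^t/2.\tag{12}$$

Hence $\sum_ib_i^t\le m+3n\le4n$. The two runs use at most $16nT$ samples, and validation uses $6mV\le12nT$. There are $O(T)$ calls to $\mathrm{Mix}(\cdot,\rho)$ and eight calls to $\mathrm{Mix}(\cdot,\rho_0)$, so Lemma B.1 gives the number of rounds.

**A sufficient condition for (E).** Apply Lemma B.2 first with the probes of one iteration marked, and then with a single probe marked. Summing the resulting bounds gives

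$$\sum_t\mathbb E\|\bar e^t\|\le T\delta+\mathbb E\bar H^T,\qquad\sum_{t,i}\mathbb E\|e_i^t\|\le m^2T\delta+m\,\mathbb E\bar H^T.$$

Thus (E) follows from

$$\mathbb E\bar H^T\le18T\delta.\tag{13}$$

**Part (b).** Put $a_i=4\phi_i(B)$. Then $\frac1m\sum_ia_i\le\delta$, and in particular $a_i\le m\delta$. Since $b_i^t\ge n/m\ge B/T$, Lemma B.4 with unit weights gives

$$\mathbb E\max_t\ell_i^t\le7Ta_i.\tag{14}$$

Call iteration $t$ *covered* for node $i$ if $H_i^t>\frac{a_i}{2\delta}\bar H^t$. This property is predictable. At a covered iteration, (12) gives $H_i^t/\hat H_i^t\ge a_i/(3\delta)$, so

$$mb_i^t\delta\ge na_i/3\ge Ba_i.$$

By (9), the conditional mean of $\ell_i^t$ is then at most $a_i$. Thus

$$\mathbb E\sum_{t\text{ covered}}\ell_i^t\le Ta_i.\tag{15}$$

Let $t_0$ be the last uncovered iteration of node $i$, if one exists. Since $\bar H^t$ is non-decreasing, $H_i^{t_0}\le\frac{a_i}{2\delta}\bar H^T$. All later iterations are covered. Whether or not $t_0$ exists, we obtain the pathwise inequality

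$$H_i^T\le\delta+\frac{a_i}{2\delta}\bar H^T+\max_t\ell_i^t+\sum_{t\text{ covered}}\ell_i^t.$$

Average over $i$. The second term contributes at most $\bar H^T/2$, which we move to the left side. Taking expectations and using (14) and (15) gives

$$\mathbb E\bar H^T\le2\delta+16T\delta\le18T\delta.$$

This proves (13). Since $V\ge B$, we also have $\mathbb E\|\bar e\|\le\frac1m\sum_i\phi_i(V)\le\delta/4$, so (V) holds. Lemma B.5 gives the accuracy. Choosing $n=\max\{m,3B,mB/T\}$ in (a) gives (7).

Now suppose instead that $p=2$ and $n\ge2\bar\sigma_{\rm QM}^2/\delta^2$. The conditional mean of $\ell_i^t$ is at most $2\sigma_i^2/(mb_i^t\delta)\le2\sigma_i^2/(n\delta)$. Hence $\mathbb E\bar H^T\le\delta+T\delta$, which implies (13). Also $\mathbb E\|\bar e\|\le\bar\sigma_{\rm QM}/\sqrt{mV}\le\delta$. Lemma B.5 applies again.

**Part (c).** The fixed batch sizes satisfy $mb_i\delta\ge Ba_i$. By (9), every score at node $i$ has conditional mean at most $a_i$, which gives (13). A validation batch has the same law as the estimate of a probe of size $b_i$, so Lemma B.2 gives (V). Lemma B.5 gives the accuracy, and $\sum_ib_i\le m+B$ gives the sample count. ∎

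## Appendix D. The Proof of Theorem 3.2

All noise below has the form $v(B\xi-1)$, where $\xi\sim\mathrm{Bernoulli}(1/B)$. Suppose that $\|v\|\le\psi(B)/2$ for an admissible $\psi$. The mean error of a batch of size $k$ is then at most

$$\|v\|\min\{2,\sqrt{B/k}\}\le\psi(B)\min\{1,\sqrt{B/k}\}\le\psi(k).\tag{16}$$

The left side tends to zero as $k\to\infty$, so Assumption 2.2 holds.

Also $\mathbb E|B\xi-1|^p\le2B^{p-1}$. When $\psi(k)=\sigma k^{1/p-1}$, the $p$th moment of the noise is therefore at most $\sigma^p$. Hence the constructions below also prove the statements about moment classes.

Let $\mathrm{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\mathrm{prog}(0)=0$.

**Lemma D.1** ([18]; [17, Lemma 2]). *There is a function $F_D:\mathbb R^D\to\mathbb R$ with $152$-Lipschitz gradient and $F_D(0)-\inf F_D\le12D$ such that, for every $x$:*

1. *$\|\nabla F_D(x)\|_\infty\le23$;*
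2. *$\mathrm{prog}(\nabla F_D(x))\le\mathrm{prog}(x)+1$;*
3. *$\|\nabla F_D(x)\|>1$ if $\mathrm{prog}(x)<D$.*

**Part (a).** Let $\lambda=304\epsilon/L$ and $h(x)=\frac{L\lambda^2}{152}F_D(x/\lambda)$. Then $h$ is $L$-smooth and $\nabla h(x)=2\epsilon\nabla F_D(x/\lambda)$. Its initial gap is at most $7296\epsilon^2D/L\le\Delta$.

Set $f_i=\frac{\psi_i(B)}{\bar\psi(B)}h$. The coefficients are at most $m$ and have mean one, so $f=h$ and Assumption 2.3 holds.

Obtain $g_i(x;\xi)$ from $\nabla f_i(x)$ by multiplying coordinate $\mathrm{prog}(x)+1$, if it exists, by $B\xi$. The noise has the above form, with

$$\|v\|\le46\epsilon\,\psi_i(B)/\bar\psi(B)\le\psi_i(B)/2.$$

By (16), $\phi_i\le\psi_i$.

Whichever node is called, $\mathrm{prog}(g_i(x;\xi))\le\mathrm{prog}(x)+\xi$. The output $\hat x$ of a zero-respecting algorithm therefore has progress at most the number of calls with $\xi=1$. If $N$ is the number of calls, this count has mean $\mathbb EN/B$.

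If $\mathbb EN\le DB/2$, Markov's inequality gives $\mathbb P(\mathrm{prog}(\hat x)<D)\ge1/2$. Then $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$, so the algorithm fails.

For the bound $Dm/2$ we use the block construction of [1]. Split $x\in\mathbb R^{mD}$ into $m$ blocks $x^{[i]}$, let $f_i(x)=h(\sqrt m\,x^{[i]})$, and return exact gradients. Assumptions 2.1–2.3 hold, and

$$\|\nabla f(x)\|^2=\frac1m\sum_i\|\nabla h(\sqrt m\,x^{[i]})\|^2.$$

Reaching the last coordinate of block $i$ takes at least $D$ calls to node $i$. Hence $\|\nabla f(\hat x)\|^2\ge4\epsilon^2(1-N/(mD))$, and the algorithm fails if $\mathbb EN\le mD/2$.

**Part (b).** Take $d=1$. In the noiseless instance, $f_i(x)=Lx^2/2$ and $g_i(x;\xi)=Lx$ for every $i$. On this instance, let $N_i$ be the number of calls to node $i$ and let $\hat x_0$ be the output. Suppose that $\sum_i\mathbb EN_i\le mB/2$.

For $J\in\{1,\dots,m\}$ and $\varsigma\in\{\pm1\}$, change only node $J$:

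$$f_J(x)=\frac L2x^2-2m\epsilon\varsigma x,\qquad g_J(x;\xi)=Lx-2m\epsilon\varsigma B\xi.$$

Then $f'(x)=Lx-2\epsilon\varsigma$, and the initial gap is $2\epsilon^2/L\le\Delta$. Since $2m\epsilon\le m\bar\psi(B)/2$, (16) gives $\phi_J\le m\bar\psi$. The other error curves vanish, so the instance belongs to the class. It also satisfies Assumption 4.1 with $\bar L=L$.

Choose $J$ and $\varsigma$ uniformly and independently, and draw the coins of node $J$ in advance. Run the algorithm with the same private randomness as on the noiseless instance. The two executions coincide on the event $\mathcal E$ that the first $N_J$ coins are zero. This remains true if a sample may be evaluated at several points. A union bound gives

$$\mathbb P(\mathcal E^c)\le\frac{\mathbb EN_J}B=\frac{\sum_i\mathbb EN_i}{mB}\le\frac12.$$

The pair $(\mathbf 1_{\mathcal E},\hat x_0)$ is independent of $\varsigma$. The output $\hat x$ on the modified instance thus satisfies

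$$\mathbb E|f'(\hat x)|^2\ge\mathbb E\big[\mathbf 1_{\mathcal E}(L\hat x_0-2\epsilon\varsigma)^2\big]\ge4\epsilon^2\,\mathbb P(\mathcal E)\ge2\epsilon^2.$$

So the algorithm fails for some $(J,\varsigma)$. ∎

## Appendix E. The Proof of Theorem 4.2

By Jensen's inequality, Assumption 4.1 makes $f$ $\bar L$-smooth and each $f_i$ $\sqrt m\bar L$-smooth. Lemma B.5 therefore applies with $L=\bar L$. Condition (V) holds because $V\ge B$. It remains to verify (E) and count samples.

**Scores.** Let $(B_i)$ attain $A_\star(\epsilon/200)$, and put

$$a_i=4\phi_i(B),\qquad a_i'=4\phi_i(B_i),\qquad\omega_i^*=\frac{a_i'}\delta+\frac{B_i}{n^2}.$$

Their averages over $i$ are at most $\delta$, $\delta$ and $2$, respectively.

The planned epoch lengths $\tau$ of a node are predictable, at most $T$, and sum to at most $2T$. Also $Tb\ge nT\tau/m\ge B\tau$. By Lemma B.4, the largest increment $\tau\ell$ of $H_i$ has mean at most $7Ta_i$.

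Call an epoch *covered* if $H_i>T\delta\omega_i^*$ at its start, so that $\omega\ge\omega_i^*$. For a covered epoch there are two cases.

- If $\tau=T$, then $b\ge B$. Since $a_i\le m\delta$, (9) bounds the conditional mean of $\ell$ by $a_i$.
- If $\tau<T$, then $\tau\ge n\omega$ and $mb\delta\ge n^2\omega^2\delta\ge B_ia_i'$. Now (9), applied with $(B_i,a_i')$, bounds that mean by $a_i'$.

From here on, $H_i$ denotes the final score. Splitting it at the last uncovered epoch, as in Appendix C, gives

$$\mathbb EH_i\le T\delta\omega_i^*+7Ta_i+2T(a_i+a_i'),\qquad\text{hence}\qquad\mathbb E\bar H\le13T\delta.\tag{17}$$

**Errors of the probes.** Write $e_i^t=c_i^t+v_i^t$, where $c_i^t$ is the error of the probe that opened the epoch containing $t$.

Fix $t$ and mark these $m$ probes. The marks are predictable, because an epoch's length is chosen before its probe is drawn. As $t$ varies, each probe is marked at most $\tau$ times. Apply Lemma B.2 to the $m$ probes together, and then to each node separately. With (17), this gives

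$$\sum_t\mathbb E\|\bar c^t\|\le T\delta+\mathbb E\bar H\le14T\delta,\qquad\sum_{t,i}\mathbb E\|c_i^t\|\le m^2T\delta+m\,\mathbb E\bar H\le14m^2T\delta.$$

**Errors of the recursion.** Let $d_i(x,y)=(\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2)^{1/2}$. This is a pseudometric with $d_i(x,y)\le\sqrt m\bar L\|x-y\|$. Passing through $\bar x^k$ and $\bar x^{k-1}$, Assumption 4.1 and (10) give

$$\Big(\frac1m\sum_id_i(x_i^k,x_i^{k-1})^2\Big)^{1/2}\le\bar L\big(\|\Pi X^k\|+\eta+\|\Pi X^{k-1}\|\big)\le2\delta.$$

A recursive update at iteration $k$ adds a conditionally centered vector to the error of node $i$. By the variance formula for compound Poisson sums, its conditional second moment is $\frac m\tau d_i(x_i^k,x_i^{k-1})^2$.

The vector $v_i^t$ is the sum of these increments over the current epoch. Whether iterations $k\le t$ lie in the same epoch is known before the increment at $k$ is drawn. The increments that enter $v_1^t,\dots,v_m^t$ are therefore orthogonal in $L^2$. Each of them enters for at most $\tau$ values of $t$, so

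$$m^2\sum_t\mathbb E\|\bar v^t\|^2=\sum_{t,i}\mathbb E\|v_i^t\|^2\le m\sum_{k=1}^{T-1}\sum_i\mathbb E\,d_i(x_i^k,x_i^{k-1})^2\le4m^2T\delta^2.$$

By Cauchy–Schwarz,

$$\sum_t\mathbb E\|\bar v^t\|\le2T\delta,\qquad\sum_{t,i}\mathbb E\|v_i^t\|\le2m^{3/2}T\delta.$$

Together with the bounds on $c_i^t$, this proves (E). Lemma B.5 gives the accuracy.

**Cost.** Since $\tau\le2n\omega$, the conditional expected number of gradient evaluations in an epoch is at most

$$2b+\frac{2\tau^2}m\le2+\frac{6n\omega\tau}m.$$

A node has at most $1+T/n$ epochs. Their planned lengths sum to at most $2T$, and $\omega\le1+H_i/(T\delta)$ in each of them. By (17), one run costs in expectation at most

$$2m\Big(1+\frac Tn\Big)+12nT\Big(1+\frac{\mathbb E\bar H}{T\delta}\Big)\le172nT,$$

where we used $m\le nT$ and $m\le n^2$. Two runs and the validation batches thus cost at most $344nT+12nT=356nT$. Communication is counted as in Theorem 2.5(a). ∎
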